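\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{Minimax R\'enyi Redundancy: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yagli, Altu\u{g} and Verd\'u found the minimax R\'enyi redundancy of discrete
memoryless sources to within a vanishing term. We give a short, self-contained
proof of their theorem for every alphabet size and every order in $(1,\infty)$,
over the whole probability simplex. For a Dirichlet prior with a fixed parameter
below $1/2$, a single Stirling estimate holds uniformly up to the boundary of the
simplex. This estimate gives the converse through H\"older's inequality, and the
achievability through the central limit theorem. A direct proof of the
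accompanying redundancy-capacity theorem is included.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} lossless code designed for a distribution $Q$ pays a penalty
when the data come from a different distribution. Suppose that the data are $n$
independent letters from an alphabet of size $k$, with joint law $P_\theta$ and
unknown letter probabilities $\theta$. If the penalty is averaged over the data,
the best guarantee is the \emph{minimax redundancy}
$\inf_Q\sup_\theta D(P_\theta\|Q)$. If it is maximized over the data, the best
guarantee is the \emph{minimax regret}, which equals the logarithm of Shtarkov's
sum $\sum_{y^n}\max_\theta P_\theta(y^n)$ \cite{Shtarkov}. Xie and Barron
determined both quantities up to $o(1)$ \cite{XB97,XB00}.

Between these two criteria lies that of Campbell \cite{Campbell}, which charges an
exponential moment of the code length with a risk-aversion parameter $\lambda>0$.
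Sundaresan \cite{Sundaresan} identified the corresponding mismatch penalty. Its
minimax value $R_\lambda(n)$ is the \emph{minimax R\'enyi redundancy}, whose
leading term was given by Merhav \cite{Merhav}. Yagli, Altu\u{g} and Verd\'u
\cite{YAV} expressed $R_\lambda(n)$ as a maximal $\alpha$-mutual information and
proved, as their main result, that
\begin{equation}
R_\lambda(n)=\frac{k-1}{2}\log\frac{n}{2\pi(1+\lambda)^{1/\lambda}}
+\log\frac{\Gamma^k(1/2)}{\Gamma(k/2)}+o(1). \label{eq:main}
\end{equation}

The hard part of \eqref{eq:main} is the upper bound, because the natural choice of
$Q$, Jeffreys' mixture, is suboptimal near the faces of the simplex. The proof in
\cite{YAV} adds prior mass at distance of order $(\log n)/n$ from the faces. It
then establishes a Laplace approximation for a sum over types, uniformly down to
that distance, first for $k=2$ and then for $k>2$. In all, it uses four
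propositions and thirteen lemmas. We know of no other proof of \eqref{eq:main};
the later work of Bondaschi and Gastpar \cite{BG} takes it as an input.

The proof given here needs two short lemmas. We use the
Dirichlet$(a,\dots,a)$ prior with a \emph{fixed} $a<1/2$, and let $a\uparrow1/2$
only after $n\to\infty$. The normalized ratio of the maximized likelihood to the
mixture then converges uniformly to a continuous function that is at most $1$ and
\emph{vanishes on the boundary}. Hence parameters that approach the boundary, at
whatever speed, are harmless, and a Gaussian approximation is needed only at
interior points. The same uniform limit, used at the two scales $n$ and
$(1+\lambda)n$, gives the converse. No multinomial coefficients, Riemann sums or
large-deviation bounds appear, and all $k$ are treated at once.

Several ingredients come from earlier work. Giving the boundary more weight than
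Jeffreys' prior does is the idea of Xie and Barron \cite{XB97,XB00}. The closest
antecedent of our prior is due to Watanabe and Roos \cite{WR}, who attain the
asymptotic minimax regret with a single Dirichlet prior whose parameter depends on
$n$ and lies slightly below $1/2$. Splitting $\log(P_\theta/Q)$ into a regret term
and Wilks' likelihood ratio statistic \cite{Wilks} goes back to Clarke and Barron
\cite{CB}, and Hayashi \cite{Hayashi} gave a R\'enyi version of their formula.
Like the converse in \cite{YAV}, ours starts from Sibson's identity \cite{Sibson}
and a Dirichlet integral. The contribution of this paper is the observation that
fixing $a<1/2$ lets a compactness argument replace the boundary analysis, and
reduces both bounds to one estimate.

Section~\ref{sec:notation} fixes the notation, Section~\ref{sec:results} states
the two theorems of \cite{YAV}, and Section~\ref{sec:proofs} proves them. The two
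lemmas are proved in the Appendices.

\section{Notation and Definitions}\label{sec:notation}

Throughout, $k\ge2$ and $\lambda\in(0,\infty)$ are fixed, $\alpha=1+\lambda$, and
logarithms are natural.\footnote{A change of base multiplies both sides of each
theorem by the same constant. We use the conventions $0^0=1$, $0\log0=0$, $0/0=0$,
and $x/0=\infty$ for $x>0$.} Let $\Delta$ be the closed simplex of probability
vectors on $\mathcal Y=\{1,\dots,k\}$. If the letter $i$ occurs $t_i$ times in
$y^n\in\mathcal Y^n$, then for $\theta\in\Delta$
\begin{equation}
P_\theta(y^n)=P_{Y^n|V=\theta}(y^n)=\prod_{i=1}^k\theta_i^{t_i}.
\end{equation}
We write $\E_\theta$ for expectation under $P_\theta$, and often omit the argument
$y^n$. The empirical distribution, the maximized likelihood and the likelihood
ratio are
\begin{equation}
\hat\theta=\Big(\frac{t_1}{n},\dots,\frac{t_k}{n}\Big),\qquad
\hat P=\max_{\theta\in\Delta}P_\theta=\prod_{i=1}^k\hat\theta_i^{\,t_i},\qquad
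L_\theta=\frac{P_\theta}{\hat P}\in[0,1].
\end{equation}
Since each $t_i$ is binomial, every $\theta\in\Delta$ satisfies
\begin{equation}
\E_\theta\|\hat\theta-\theta\|^2=\frac1n\sum_{i=1}^k\theta_i(1-\theta_i)\le\frac1n.
\label{eq:lln}
\end{equation}

For $x_1,\dots,x_k>0$, Dirichlet's integral is
\begin{equation}
\int_\Delta\prod_{i=1}^k\theta_i^{x_i-1}\,\dd\theta_1\cdots\dd\theta_{k-1}
=\frac{\Gamma(x_1)\cdots\Gamma(x_k)}{\Gamma(x_1+\dots+x_k)}. \label{eq:dirichlet}
\end{equation}
For real $a,s>0$, put
\begin{equation}
B_a=\frac{\Gamma^k(a)}{\Gamma(ka)},\qquad c_s=\Big(\frac{s}{2\pi}\Big)^{\frac{k-1}{2}}.
\end{equation}
The \emph{Dirichlet prior} $W_a$ has density $B_a^{-1}\prod_i\theta_i^{a-1}$ on
$\Delta$, and the \emph{Dirichlet mixture} on $\mathcal Y^n$ is
$Q_a=\int P_\theta\,\dd W_a(\theta)$. Jeffreys' prior is $W_{1/2}$.

The \emph{R\'enyi divergence} of order $\alpha$ between distributions on
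$\mathcal Y^n$ is
\begin{equation}
D_\alpha(P\|Q)=\frac1\lambda\log\sum_{y^n}\frac{P^\alpha(y^n)}{Q^\lambda(y^n)},
\end{equation}
and the \emph{$\alpha$-mutual information} \cite{Sibson,Verdu} of a prior $P_V$ on
$\Delta$ is
\begin{equation}
I_\alpha(P_V,P_{Y^n|V})
=\inf_Q\frac1\lambda\log\int_\Delta e^{\lambda D_\alpha(P_\theta\|Q)}\,\dd P_V(\theta).
\label{eq:defI}
\end{equation}
Here and below, $Q$ ranges over all distributions on $\mathcal Y^n$. For a
distribution $P$ on a finite set, let $\widetilde P$ be the distribution
proportional to $P^{1/\alpha}$. Sundaresan's mismatch penalty is
$D_\alpha(\widetilde P\|\widetilde Q)$, and the minimax R\'enyi redundancy is
defined as
\begin{equation}
R_\lambda(n)=\inf_Q\sup_{\theta\in\Delta}D_\alpha(\widetilde{P_\theta}\|\widetilde Q).
\label{eq:defR}
\end{equation}

\section{Statement of the Results}\label{sec:results}

Both theorems are due to Yagli, Altu\u{g} and Verd\'u \cite{YAV}. The first is an
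exact identity at each blocklength, and the second is \eqref{eq:main}.

\begin{thm}[Generalized Redundancy-Capacity Theorem]\label{thm:capacity}
For every $\lambda\in(0,\infty)$ and $n\ge1$,
\begin{align}
R_\lambda(n)&=\inf_Q\sup_{\theta\in\Delta}D_{1+\lambda}(P_\theta\|Q) \label{eq:radius}\\
&=\sup_{P_V}I_{1+\lambda}(P_V,P_{Y^n|V}). \label{eq:capacity}
\end{align}
\end{thm}

Equality \eqref{eq:radius} is a change of variables, as in \cite{YAV}. Identities
of the form \eqref{eq:capacity} are known in greater generality
\cite{Csiszar,vEH,Nakiboglu}. In place of a minimax theorem, we use the
first-order optimality condition familiar from Gallager's treatment of the random
coding exponent \cite[Sec.~5.6]{Gallager}.

\begin{thm}[Asymptotics of the Minimax R\'enyi Redundancy]\label{thm:main}
For every $k\ge2$ and $\lambda\in(0,\infty)$,
\begin{equation}
\lim_{n\to\infty}\Big\{R_\lambda(n)-\frac{k-1}{2}\log\frac{n}{2\pi}\Big\}
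=\log\frac{\Gamma^k(1/2)}{\Gamma(k/2)}-\frac{k-1}{2\lambda}\log(1+\lambda).
\end{equation}
\end{thm}

In our notation, the claim is that
$R_\lambda(n)-\log c_n\to\log B_{1/2}-\frac{k-1}{2\lambda}\log\alpha$. For each
$a\in(0,1/2)$, the prior $W_a$ gives a lower bound and the mixture $Q_a$ gives an
upper bound, and the two bounds meet as $a\uparrow1/2$. From
Theorem~\ref{thm:capacity}, only \eqref{eq:radius} and the easy inequality $\ge$
in \eqref{eq:capacity} are needed. Beyond elementary analysis and probability, the
proof uses Dirichlet's integral \eqref{eq:dirichlet}, Stirling's formula and the
central limit theorem. The last two are stated in the Appendices.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:capacity}}

On any finite set, $P\mapsto\widetilde P$ is a bijection of the set of
distributions: its inverse raises to the power $\alpha$ and normalizes. Moreover,
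$\widetilde{P_\theta}=P_{\widetilde\theta}$. Taking $\widetilde\theta$ and
$\widetilde Q$ as the variables in \eqref{eq:defR} gives \eqref{eq:radius}.

Given a prior $P_V$, let
\begin{equation}
u(y^n)=\int_\Delta P_\theta^\alpha(y^n)\,\dd P_V(\theta),\qquad
Z(u)=\sum_{y^n}u^{1/\alpha}(y^n). \label{eq:u}
\end{equation}
H\"older's inequality with exponents $\alpha$ and $\alpha/\lambda$ shows that, for
every $Q$,
\begin{equation}
Z^\alpha(u)\le\Big(\sum_{y^n}\frac{u}{Q^\lambda}\Big)\Big(\sum_{y^n}Q\Big)^{\lambda}
=\int_\Delta e^{\lambda D_\alpha(P_\theta\|Q)}\,\dd P_V(\theta),
\end{equation}
with equality at $Q=u^{1/\alpha}/Z(u)$. Since an average is at most a supremum,
\eqref{eq:defI} and \eqref{eq:radius} give
\begin{equation}
e^{\lambda I_\alpha(P_V,P_{Y^n|V})}=Z^\alpha(u)\le e^{\lambda R_\lambda(n)}.
\label{eq:sibson}
\end{equation}
The equality in \eqref{eq:sibson} is Sibson's identity.

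It remains to find a prior for which the inequality in \eqref{eq:sibson} is tight.
The set $\{P_\theta^\alpha:\theta\in\Delta\}\subset\mathbb R^{\mathcal Y^n}$ is
compact, and hence so is its convex hull. Let $u$ maximize $Z$ over this hull. It
has the form \eqref{eq:u} for a finitely supported prior. For $\theta\in\Delta$,
consider the points $(1-\eta)u+\eta P_\theta^\alpha$ of the hull as
$\eta\downarrow0$.

First take $\theta$ uniform. If $u$ had a zero entry, the corresponding term of
$Z$ would gain a positive multiple of $\eta^{1/\alpha}$, while the other terms
would lose at most $O(\eta)$. This contradicts maximality, so all entries of $u$
are positive. Now take any $\theta$. The derivative of $Z$ with respect to $\eta$
at $\eta=0$ is nonpositive, that is,
\begin{equation}
\sum_{y^n}P_\theta^\alpha\,u^{-\lambda/\alpha}\le Z(u).
\end{equation}
For $Q=u^{1/\alpha}/Z(u)$, this reads
$e^{\lambda D_\alpha(P_\theta\|Q)}\le Z^\alpha(u)$ for all $\theta$. Therefore
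$e^{\lambda R_\lambda(n)}\le Z^\alpha(u)$, and \eqref{eq:capacity} follows.
\hfill$\blacksquare$

\subsection{Proof of the Converse of Theorem~\ref{thm:main}}

Fix $a\in(0,1/2)$. For real $s>0$ and $\tau\in\Delta$, define $F_s(\tau)>0$ by
\begin{equation}
\prod_{i=1}^k\tau_i^{s\tau_i}
=c_sB_a\,F_s(\tau)\int_\Delta\prod_{i=1}^k\theta_i^{s\tau_i}\,\dd W_a(\theta),
\label{eq:defF}
\end{equation}
and let
\begin{equation}
f(\tau)=\prod_{i=1}^k\tau_i^{1/2-a},\qquad
\epsilon_s=\sup_{\tau\in\Delta}|F_s(\tau)-f(\tau)|. \label{eq:deff}
\end{equation}
The function $f$ is continuous, satisfies $0\le f\le1$, and vanishes whenever a
coordinate of $\tau$ does. By Lemma~\ref{lem:stirling} in
Appendix~\ref{app:stirling}, $\epsilon_s\to0$ as $s\to\infty$.

Let $u$ be given by \eqref{eq:u} with $P_V=W_a$. Setting $\tau=\hat\theta$ in
\eqref{eq:defF}, first with $s=n$ and then with $s=\alpha n$, we obtain for every
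$y^n$
\begin{align}
\hat P&=c_nB_a\,F_n(\hat\theta)\,Q_a, \label{eq:scale1}\\
\hat P^\alpha&=c_{\alpha n}B_a\,F_{\alpha n}(\hat\theta)\,u
\le(1+\epsilon_{\alpha n})\,c_{\alpha n}B_a\,u. \label{eq:scale2}
\end{align}
Summing \eqref{eq:scale1} over $y^n$ recovers the known asymptotics of Shtarkov's
sum:
\begin{equation}
\frac1{c_n}\sum_{y^n}\hat P
=B_a\int_\Delta\E_\theta\big[F_n(\hat\theta)\big]\,\dd W_a(\theta)
\longrightarrow B_a\int_\Delta f\,\dd W_a=B_{1/2}. \label{eq:shtarkov}
\end{equation}
Here the limit follows from $\epsilon_n\to0$, \eqref{eq:lln} and bounded
convergence, and the last equality holds because
$f(\theta)\prod_i\theta_i^{a-1}=\prod_i\theta_i^{-1/2}$. Applying
\eqref{eq:sibson}, \eqref{eq:scale2} and \eqref{eq:shtarkov} in turn, and using
$c_{\alpha n}=\alpha^{(k-1)/2}c_n$, we get
\begin{equation}
e^{\lambda R_\lambda(n)}\ge\Big(\sum_{y^n}u^{1/\alpha}\Big)^{\alpha}
\ge\frac{\big(\sum_{y^n}\hat P\big)^\alpha}{(1+\epsilon_{\alpha n})\,c_{\alpha n}B_a}
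=(1+o(1))\,c_n^\lambda\,\alpha^{-\frac{k-1}{2}}\,\frac{B_{1/2}^{\alpha}}{B_a}.
\end{equation}
Thus
\begin{equation}
\liminf_{n\to\infty}\{R_\lambda(n)-\log c_n\}
\ge\log B_{1/2}-\frac{k-1}{2\lambda}\log\alpha+\frac1\lambda\log\frac{B_{1/2}}{B_a}.
\end{equation}
The left side does not depend on $a$, and $B_a\to B_{1/2}$ as $a\uparrow1/2$. This
proves the converse. \hfill$\blacksquare$

\subsection{Proof of the Achievability of Theorem~\ref{thm:main}}

Again fix $a\in(0,1/2)$. By \eqref{eq:scale1},
$P_\theta/Q_a=c_nB_aF_n(\hat\theta)L_\theta$. Hence
\begin{equation}
D_\alpha(P_\theta\|Q_a)=\log(c_nB_a)+\frac1\lambda\log G_n(\theta),\qquad
G_n(\theta)=\E_\theta\big[F_n^\lambda(\hat\theta)\,L_\theta^\lambda\big].
\label{eq:split}
\end{equation}
We claim that
\begin{equation}
\limsup_{n\to\infty}\max_{\theta\in\Delta}G_n(\theta)\le\alpha^{-\frac{k-1}{2}}.
\label{eq:claim}
\end{equation}
Let $\theta^{(n)}$ maximize the continuous function $G_n$. Since $\Delta$ is
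compact, we may pass to a subsequence along which $G_n(\theta^{(n)})$ tends to the
left side of \eqref{eq:claim} and $\theta^{(n)}$ tends to some
$\theta^*\in\Delta$.

Suppose that $\theta^*$ has a zero coordinate. By \eqref{eq:lln},
$\hat\theta\to\theta^*$ in probability under $P_{\theta^{(n)}}$. Since
$L_\theta\le1$, bounded convergence gives
\begin{equation}
G_n(\theta^{(n)})\le\E_{\theta^{(n)}}\big[(f(\hat\theta)+\epsilon_n)^\lambda\big]
\longrightarrow f^\lambda(\theta^*)=0.
\end{equation}
Suppose instead that all coordinates of $\theta^*$ are positive. Since $f\le1$,
Lemma~\ref{lem:wilks} in Appendix~\ref{app:wilks} gives
\begin{equation}
G_n(\theta^{(n)})\le(1+\epsilon_n)^\lambda\,
\E_{\theta^{(n)}}\big[L_{\theta^{(n)}}^\lambda\big]
\longrightarrow\alpha^{-\frac{k-1}{2}}.
\end{equation}
This proves \eqref{eq:claim}. Choosing $Q=Q_a$ in \eqref{eq:radius} and using
\eqref{eq:split}, we conclude that
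\begin{equation}
\limsup_{n\to\infty}\{R_\lambda(n)-\log c_n\}
\le\log B_a-\frac{k-1}{2\lambda}\log\alpha.
\end{equation}
Letting $a\uparrow1/2$ completes the proof of Theorem~\ref{thm:main}.
\hfill$\blacksquare$

\appendices

\section{Uniform Limit of $F_s$}\label{app:stirling}

We use Stirling's formula in the following form: for fixed $r>0$,
$\Gamma(x+r)\sim\sqrt{2\pi}\,x^{x+r-1/2}e^{-x}$ as the real variable $x$ tends to
infinity.

\begin{lem}\label{lem:stirling}
Let $a\in(0,1/2)$, and let $F_s$ and $f$ be as in \eqref{eq:defF} and
\eqref{eq:deff}. Then $F_s\to f$ uniformly on $\Delta$ as $s\to\infty$.
\end{lem}

\begin{IEEEproof}
For $r>0$, the function
\begin{equation}
g_r(x)=\frac{\sqrt{2\pi}\,x^xe^{-x}}{\Gamma(x+r)}
\end{equation}
is positive and continuous on $[0,\infty)$, and $g_r(x)\sim x^{1/2-r}$ as
$x\to\infty$. Put $b=1/2-a>0$. Then
\begin{equation}
F_s(\tau)
=\Big(\frac{2\pi}{s}\Big)^{\frac{k-1}{2}}\Gamma(s+ka)
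\prod_{i=1}^k\frac{\tau_i^{s\tau_i}}{\Gamma(s\tau_i+a)}
=\frac{s^{1/2-ka}}{g_{ka}(s)}\prod_{i=1}^k\frac{g_a(s\tau_i)}{s^b},
\label{eq:product}
\end{equation}
where the first equality is due to \eqref{eq:dirichlet}, and the second uses
$\sum_i\tau_i=1$ and $1/2-ka-kb=-(k-1)/2$.

The factor $s^{1/2-ka}/g_{ka}(s)$ does not depend on $\tau$ and tends to $1$.
Since $g_a$ is continuous and $g_a(x)\sim x^b$, for every $\delta>0$ there is a
constant $C_\delta$ such that $|g_a(x)-x^b|\le\delta x^b+C_\delta$ for all
$x\ge0$. Consequently,
\begin{equation}
\sup_{0\le\tau_i\le1}\Big|\frac{g_a(s\tau_i)}{s^b}-\tau_i^b\Big|
\le\delta+\frac{C_\delta}{s^b}.
\end{equation}
Because $b>0$ and $\delta$ is arbitrary, the $i$th factor of the last product in
\eqref{eq:product} converges uniformly to $\tau_i^b\in[0,1]$. The lemma follows.
\end{IEEEproof}

The restriction $a<1/2$ cannot be dropped. For $a=1/2$ we have
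$g_{1/2}(0)=\sqrt2$, so \eqref{eq:product} tends to $1$ at interior points but to
$2^{(k-1)/2}$ at the vertices. This is the boundary defect of Jeffreys' mixture
noted in \cite{XB97,XB00,YAV}.

\section{Likelihood Ratio at Interior Points}\label{app:wilks}

We use the following special case of the Lindeberg--Feller central limit theorem
\cite[Prop.~2.27]{vdV}. For each $n$, let $X_{n1},\dots,X_{nn}$ be i.i.d.\
zero-mean random vectors, bounded in norm by a constant independent of $n$. If
their covariance matrix tends to $\Sigma$, then $n^{-1/2}\sum_jX_{nj}$ converges
in distribution to $\mathcal N(0,\Sigma)$. The proof below is the classical
derivation of Wilks' theorem for the multinomial model, with a moving parameter.

\begin{lem}\label{lem:wilks}
Suppose that $\theta^{(n)}\to\theta^*$ in $\Delta$ along a sequence of
blocklengths $n\to\infty$, and that all coordinates of $\theta^*$ are positive.
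Then, along that sequence,
\begin{equation}
\E_{\theta^{(n)}}\big[L_{\theta^{(n)}}^\lambda\big]
\longrightarrow(1+\lambda)^{-\frac{k-1}{2}}.
\end{equation}
\end{lem}

\begin{IEEEproof}
Write $\theta=\theta^{(n)}$. After discarding finitely many $n$, its coordinates
are bounded away from zero. The vector $\xi$ with coordinates
\begin{equation}
\xi_i=\frac{\sqrt n\,(\hat\theta_i-\theta_i)}{\sqrt{\theta_i}}
=\frac1{\sqrt n}\sum_{j=1}^n\frac{1\{Y_j=i\}-\theta_i}{\sqrt{\theta_i}}
\end{equation}
is a normalized sum of uniformly bounded i.i.d.\ zero-mean vectors, whose
covariance matrix has entries $1\{i=l\}-\sqrt{\theta_i\theta_l}$. This matrix
tends to the orthogonal projection onto the hyperplane perpendicular to the unit
vector $(\sqrt{\theta^*_1},\dots,\sqrt{\theta^*_k})$. Hence $\|\xi\|^2$ converges
in distribution to $\chi^2_{k-1}$, a chi-squared variable with $k-1$ degrees of
freedom.

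Let $v_i=\hat\theta_i/\theta_i-1=\xi_i/\sqrt{n\theta_i}$, so that
$\sum_i\theta_iv_i=0$. The expansion $(1+v)\log(1+v)=v+v^2/2+O(|v|^3)$ holds with
an absolute constant for all $v\ge-1$. Therefore
\begin{equation}
-\log L_\theta=n\sum_{i=1}^k\theta_i(1+v_i)\log(1+v_i)
=\frac12\|\xi\|^2+O\big(n^{-1/2}\|\xi\|^3\big).
\end{equation}
The error term tends to zero in probability, so $L_\theta^\lambda$ converges in
distribution to $\exp(-\lambda\chi^2_{k-1}/2)$. Since
$0\le L_\theta^\lambda\le1$, its expectation converges to
$\E[\exp(-\lambda\chi^2_{k-1}/2)]=(1+\lambda)^{-(k-1)/2}$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Shtarkov}
Y.~M. Shtarkov, ``Universal sequential coding of single messages,''
\emph{Problemy Peredachi Informatsii}, vol.~23, no.~3, pp.~3--17, 1987.

\bibitem{XB97}
Q.~Xie and A.~R. Barron, ``Minimax redundancy for the class of memoryless
sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~2, pp.~646--657, 1997.

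\bibitem{XB00}
Q.~Xie and A.~R. Barron, ``Asymptotic minimax regret for data compression,
gambling, and prediction,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~2,
pp.~431--445, 2000.

\bibitem{Campbell}
L.~L. Campbell, ``A coding theorem and R\'enyi's entropy,''
\emph{Information and Control}, vol.~8, no.~4, pp.~423--429, 1965.

\bibitem{Sundaresan}
R.~Sundaresan, ``Guessing under source uncertainty,''
\emph{IEEE Trans. Inf. Theory}, vol.~53, no.~1, pp.~269--287, 2007.

\bibitem{Merhav}
N.~Merhav, ``On optimum strategies for minimizing the exponential moments of a
loss function,'' \emph{Communications in Information and Systems}, vol.~11, no.~4,
pp.~343--368, 2011.

\bibitem{YAV}
S.~Yagli, Y.~Altu\u{g}, and S.~Verd\'u, ``Minimax R\'enyi redundancy,''
\emph{IEEE Trans. Inf. Theory}, vol.~64, no.~5, 2018; arXiv:1701.01103.

\bibitem{BG}
M.~Bondaschi and M.~Gastpar, ``Alpha-NML universal predictors,''
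arXiv:2202.12737, 2022.

\bibitem{WR}
K.~Watanabe and T.~Roos, ``Achievability of asymptotic minimax regret by
horizon-dependent and horizon-independent strategies,''
\emph{J. Mach. Learn. Res.}, vol.~16, pp.~2357--2375, 2015.

\bibitem{Wilks}
S.~S. Wilks, ``The large-sample distribution of the likelihood ratio for testing
composite hypotheses,'' \emph{Ann. Math. Statist.}, vol.~9, no.~1, pp.~60--62,
1938.

\bibitem{CB}
B.~S. Clarke and A.~R. Barron, ``Information-theoretic asymptotics of Bayes
methods,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~3, pp.~453--471, 1990.

\bibitem{Hayashi}
M.~Hayashi, ``Universal channel coding for general output alphabet,''
arXiv:1502.02218, 2015.

\bibitem{Sibson}
R.~Sibson, ``Information radius,''
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~14, no.~2, pp.~149--160,
1969.

\bibitem{Verdu}
S.~Verd\'u, ``$\alpha$-mutual information,'' in
\emph{Proc. Information Theory and Applications Workshop}, 2015, pp.~1--6.

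\bibitem{Csiszar}
I.~Csisz\'ar, ``Generalized cutoff rates and R\'enyi's information measures,''
\emph{IEEE Trans. Inf. Theory}, vol.~41, no.~1, pp.~26--34, 1995.

\bibitem{vEH}
T.~van Erven and P.~Harremo\"es, ``R\'enyi divergence and Kullback-Leibler
divergence,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~7, pp.~3797--3820,
2014.

\bibitem{Nakiboglu}
B.~Nakibo\u{g}lu, ``The R\'enyi capacity and center,'' arXiv:1608.02424, 2016.

\bibitem{Gallager}
R.~G. Gallager, \emph{Information Theory and Reliable Communication}.
New York: Wiley, 1968.

\bibitem{vdV}
A.~W. van der Vaart, \emph{Asymptotic Statistics}.
Cambridge, U.K.: Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
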